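\documentclass[12pt,pra,aps,amssymb,amsfonts,amsmath,tightenlines]{revtex4}

\newcommand{\re}{{\rm e}}
\newcommand{\rd}{{\rm d}}
\newcommand{\half}{\tfrac{1}{2}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Maximal swing of election odds with the information flow rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the signal-plus-Brownian-noise model of an election with three or more candidates, the probability of winning need not be monotonic in the information flow rate. The largest possible size of this effect is determined. Among races with $N$ candidates, the total variation of the winning probability over all flow rates has least upper bound $(N-1)/2$ for a candidate at either end of the political spectrum, and $(N+1)/2-2/N$ for any other candidate. Explicit races approach both values. If the candidates are equally spaced, the largest variation is instead of order $\log N$, and the leading constant is identified. Even then, given enough candidates, the winning probability of the poll leader can approximate any continuous curve with values in $[0,1]$ over a suitable range of rates on a logarithmic scale.
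\end{abstract}

\maketitle

\section*{Introduction}

The subject of this paper is how far the odds of an election can move up and down as the voters are given more and more information. Imagine candidates on the left, in the centre and on the right, polling at 33\%, 34\% and 33\%. Should the centre candidate hope for a quiet campaign or a busy one? If a little information does harm, will more of it do further harm? If a bookmaker gives this candidate a 30\% chance, can we tell how much information the market expects? And how much harder do these questions become with ten candidates, or a hundred?

Such questions can be posed precisely in the information-based model of Brody and Meier \cite{BM}, in which noisy information reaches the electorate at a rate $\sigma$. With two candidates the winning probability is monotonic in $\sigma$ \cite{B19}. Brody and Yuasa \cite{BY} computed the winning probabilities for three candidates, indicated the extension to larger fields, and observed that monotonicity can fail. Our aim is to find out how far their observation can be taken. We call the total variation of the winning probability, as $\sigma$ runs from zero to infinity, the \textit{swing} of the candidate. We shall prove that the least upper bound of the swing, over all polls and positions of $N$ candidates, is
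\[
\frac{N-1}{2} \qquad {\rm or} \qquad \frac{N+1}{2}-\frac{2}{N},
\]
according as the candidate is or is not at an end of the political spectrum. For equally spaced candidates, as in most of the examples of \cite{BY}, the largest swing is asymptotic to $2\kappa\log N$, where $\kappa\approx0.14$ is defined in (\ref{eq:kappa}) below. When $N$ is unrestricted, every continuous shape occurs approximately, over some range of $\log\sigma$.

A few remarks on related work are in order. The model has since been reviewed in \cite{B25}. A game between two campaigns is solved in \cite{B26} by use of the two-candidate monotonicity, and the more complicated dependence on $\sigma$ is noted there in connection with three players. In the language of communication theory, the winning probability is the probability that a maximum \textit{a posteriori} detector returns a given symbol. For the different problem of the error probability, convexity in the signal-to-noise ratio under maximum likelihood detection is studied in \cite{LKG}, and low-noise asymptotics with unequal priors in \cite{AAB}. Closest in spirit is the work of Liu \cite{Liu} on the accuracy of a binary majority vote as a function of the number of votes. Liu uses widely separated scales to produce infinitely many reversals, and shows that the total variation is nevertheless at most $1/2$. Our first construction also rests on a separation of scales. We know of no earlier bound on the swing for three or more candidates, nor of an example showing that it is unbounded in $N$.

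We start by recalling the model and the case of two candidates. We then construct races with a large swing, and prove that no race does better. After that we turn to equally spaced candidates, first to find the growth of the swing and then to reproduce a prescribed curve. We end with the consequences for calibration and some questions that remain open.

\section*{Winning probability and its swing}

We work in the reduced-form model of \cite{BY}. There are $N\geq2$ candidates, with positions $x_1<\cdots<x_N$ and current support rates $p_1,\ldots,p_N>0$ that sum to one. Candidates $1$ and $N$ will be called \textit{outer}, and the others \textit{inner}. A random variable $X$ equals $x_j$ with probability $p_j$, and the voters observe $\xi_t=\sigma Xt+B_t$, where $\{B_t\}$ is a Brownian motion independent of $X$. On the election day $T$, the support for candidate $j$ is the conditional probability $\pi_{jT}$ of $X=x_j$, and the largest support wins.

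Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Set $s=\sigma\sqrt T$ and $Y=\xi_T/\sqrt T$, so that $Y-sX$ is standard normal. By the Bayes formula, $\pi_{jT}$ is proportional to $p_j\,\phi(Y-sx_j)$. The same description holds for a deterministic time-dependent rate, with $s^2=\int_0^T\sigma_t^2\,\rd t$ and $Y=s^{-1}\int_0^T\sigma_t\,\rd\xi_t$.

Fix a candidate $k$, call the others \textit{rivals}, and let $W(s)$ be the probability that $k$ wins. The swing of $k$ is
\[
V=\int_0^\infty |W'(s)|\,\rd s .
\]
By the \textit{rise} of a function on an interval we mean the integral of the positive part of its derivative. All functions to which we apply these notions are locally Lipschitz.

A common shift of the positions has no effect, so we take $x_k=0$. A rival $j$ then lies on the side $\epsilon_j={\rm sgn}\,x_j$ at the distance $c_j=|x_j|$, and $k$ beats $j$ exactly when $\epsilon_jY<r_j(s)$, where
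\begin{equation}
r_j(s)=\frac{\alpha_j}{s}+\frac{c_js}{2}, \qquad \alpha_j=\frac1{c_j}\log\frac{p_k}{p_j}.
\label{eq:r}
\end{equation}
We call $j$ \textit{stronger} if $p_j>p_k$, so that $\alpha_j<0$, and \textit{weaker} if $p_j<p_k$. For $\epsilon=\pm$ define
\[
r^\epsilon(s)=\min_{j:\,\epsilon_j=\epsilon}r_j(s), \qquad z_l^\epsilon(s)=r^\epsilon(s)-\epsilon x_ls \quad (l=1,\ldots,N),
\]
with the value $+\infty$ if that side is empty. Candidate $k$ wins when $-r^-<Y<r^+$. Conditioning on $X$ and writing $[a]_+=\max(a,0)$, we obtain the formula of \cite{BY} in the form
\begin{equation}
W(s)=\sum_{l=1}^N p_l\left[\Phi(z_l^+)+\Phi(z_l^-)-1\right]_+ .
\label{eq:W}
\end{equation}
For each rival $l$ we have
\begin{equation}
z_l^{\epsilon_l}\leq r_l-c_ls=\frac{\alpha_l}{s}-\frac{c_ls}{2},
\label{eq:own}
\end{equation}
while $z_k^\pm\to\infty$ as $s\to\infty$. Hence $W(\infty)=p_k$. Also, $W(0+)=1$ if all rivals are weaker, and $W(0+)=0$ if some rival is stronger.

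We say that $j$ is \textit{active} at $s$ if $r^{\epsilon_j}(s)=r_j(s)$. In that case
\begin{equation}
z_l^{\epsilon_j}(s)=\frac{\alpha_j}{s}+\beta_{jl}\,s, \qquad \beta_{jl}=\half c_j-\epsilon_jx_l .
\label{eq:branch}
\end{equation}
The function $sr^\epsilon$ is a minimum of affine functions of $s^2$ with distinct slopes. Each rival is therefore active on an interval, possibly empty. When one rival succeeds another on a given side as $s$ grows, $c_j$ decreases and $\alpha_j$ increases. In particular, the stronger rivals come first. While they are active, the derivative $|\alpha_j|/s^2+\beta_{jl}$ of (\ref{eq:branch}) decreases, both within each interval and at each changeover. We record this as follows.

\begin{quote}
(C) On each side, the stronger rivals are active on an initial interval of values of $s$, possibly empty, and every $z_l^\epsilon$ is concave on that interval.
\end{quote}

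\section*{Races with two candidates}

For a rival $j$ consider
\begin{equation}
F_j(s)=p_k\,\Phi\Big(\frac{\alpha_j}{s}+\frac{c_js}{2}\Big)+p_j\,\Phi\Big(\frac{\alpha_j}{s}-\frac{c_js}{2}\Big).
\label{eq:F}
\end{equation}
If $j$ is the only rival, this is the winning probability found in \cite{B19}. Since $p_k\phi(r_j)=p_j\phi(r_j-c_js)$, we have
\[
F_j'(s)=-\frac{2\alpha_j}{s^2}\,p_k\,\phi(r_j).
\]
Thus $F_j$ decreases from $p_k+p_j$ to $p_k$ if $j$ is weaker, and increases from $0$ to $p_k$ if $j$ is stronger. With two candidates who are not tied, the swing is $\min(p_1,p_2)$. We shall see that for an outer candidate in any field, the swing is at most the sum of these minima over all pairs of candidates.

\section*{Races with a large swing}

A rival who is only just behind in the poll matters over a limited range of $s$. Below that range there is too little information to overturn the lead. Within it, the contest between the two is nearly a coin toss. Above it, the voters can tell the two apart. We can choose these ranges separately for the different rivals.

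To be precise, assign to each rival a side and a \textit{window} $(t_j,t_j')$, with the $t_j'$ distinct. For a large parameter $\lambda$ set
\begin{equation}
c_j=\lambda^{-t_j'}, \qquad \frac{p_j}{p_k}=\exp\big(-\lambda^{t_j-t_j'}\big).
\label{eq:constr}
\end{equation}
Then $k$ leads the poll, and all support rates tend to $1/N$ as $\lambda\to\infty$. Let $s=\lambda^t$, where $t$ is not an endpoint of a window. By (\ref{eq:r}),
\[
r_j=\lambda^{t_j-t}+\half\lambda^{t-t_j'},
\]
which tends to zero if $t$ is in the window of $j$, and to infinity otherwise.

Let $b(t)\in\{0,1,2\}$ be the number of sides having a window that contains $t$. If $l=k$ or $t<t_l'$, then $sx_l\to0$, and the bracket in (\ref{eq:W}) tends to $1-b(t)/2$. If $t>t_l'$, its positive part tends to zero by (\ref{eq:own}). Consequently
\begin{equation}
\lim_{\lambda\to\infty}NW(\lambda^t)=\big(1+\#\{l:t_l'>t\}\big)\big(1-\half b(t)\big).
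\label{eq:limit}
\end{equation}

For an outer candidate, take the windows $(2i-1,2i)$ for $i=1,\ldots,N-1$. At $t=\frac12,\frac32,\ldots,2N-\frac32$ the limits (\ref{eq:limit}) are
\[
N,\quad \frac N2,\quad N-1,\quad \frac{N-1}{2},\quad\ldots,\quad 2,\quad 1,\quad 1 .
\]
The passage from $n$ through $n/2$ to $n-1$ has variation $n-1$. Summing over $n=2,\ldots,N$ gives
\begin{equation}
\liminf_{\lambda\to\infty}V\geq\frac{N-1}{2}.
\label{eq:low1}
\end{equation}
For large $\lambda$, the function $W$ also has at least $N-2$ separate local maxima at positive rates.

For an inner candidate, give the $k-1$ rivals on the left the windows
\[
(2i-1,2i)\quad (1\leq i\leq k-2) \qquad {\rm and}\qquad (2k-3,2N-2),
\]
and give the $N-k$ rivals on the right the windows
\[
(1,2k-2) \qquad {\rm and}\qquad (2i-1,2i)\quad (k\leq i\leq N-2).
\]
Then $b(\frac12)=0$, whereas $b(2i-\frac12)=2$ and $b(2i+\frac12)=1$ for $1\leq i\leq N-2$. The right endpoints are again $2,4,\ldots,2N-2$, so the limits at these points are
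\[
N,\quad 0,\quad \frac{N-1}{2},\quad 0,\quad \frac{N-2}{2},\quad\ldots,\quad 0,\quad \frac22 .
\]
This sequence has variation $1+\sum_{n=3}^Nn$, and hence
\begin{equation}
\liminf_{\lambda\to\infty}V\geq\frac{N+1}{2}-\frac2N .
\label{eq:low2}
\end{equation}

With three candidates, for example, the chances of an outer poll leader can pass arbitrarily close to $1,\frac12,\frac23,\frac13$ in that order. Those of a poll leader in the centre can pass arbitrarily close to $1,0,\frac13$.

\section*{Upper bound for the swing}

We now show that these examples cannot be improved, whether or not $k$ leads the poll. Put
\[
\mu_{ij}=\min(p_i,p_j), \qquad G=\sum_{i<j}\mu_{ij}.
\]
Order the rivals by their distance from $k$, breaking ties arbitrarily, and let $j_0$ be the nearest. We shall prove that
\begin{equation}
V\leq G \quad (k~{\rm outer}), \qquad V\leq G+1-p_k-p_{j_0} \quad (k~{\rm inner}).
\label{eq:main}
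\end{equation}
The idea is to divide the rise of $W$ into parts, and to charge each part to its own term on the right side.

For fixed $s$, the value $W(s)$ is continuous in the poll. Total variation is lower semicontinuous under pointwise convergence, so in proving upper bounds we may assume that no rival is tied with $k$. Let $q$ be the number of stronger rivals.

\subsection*{A bound at the edge of the winning region}

For an inner candidate, $s(r^++r^-)$ increases strictly to infinity. Hence there is an $s_0\geq0$ such that the winning region $(-r^-,r^+)$ is nonempty exactly when $s>s_0$. The range $s\leq s_0$ is the one, discovered in \cite{BY}, in which a centre candidate cannot win. For an outer candidate let $s_0=0$. In either case,
\begin{equation}
\Phi(z_l^+)+\Phi(z_l^-)\geq1 \qquad (s>s_0),
\label{eq:live}
\end{equation}
so the positive parts in (\ref{eq:W}) can be dropped there.

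Let $I_j$ be the interval of $s>s_0$ on which $j$ is active. For $s\in I_j$ and $\epsilon=\epsilon_j$, the point $Y=\epsilon r^\epsilon$ is an endpoint of the winning region. At that point $k$ and $j$ share first place, so for every $l$,
\[
p_l\,\phi(z_l^\epsilon)\leq p_k\,\phi(z_k^\epsilon)=p_j\,\phi(z_j^\epsilon).
\]
Combining this with the standard inequality $\Phi(-|z|)\leq\frac12\re^{-z^2/2}$, we get
\begin{equation}
2p_l\,\Phi\big(-|z_l^{\epsilon_j}(s)|\big)\leq\min(p_k,p_j,p_l) \qquad (s\in I_j).
\label{eq:tail}
\end{equation}

\subsection*{Dividing the rise}

If $U$ is the rise of $W$ on $(0,\infty)$, then $V=2U+W(0+)-p_k$. By (\ref{eq:W}), $U$ is at most the sum, over rivals $j$, of the rise of $\sum_lp_l\Phi(z_l^{\epsilon_j})$ on $I_j$.

If $j$ is weaker, the terms $l=k$ and $l=j$ add up to the decreasing function $F_j$, and can be discarded. If $j$ is stronger, we group together the terms in which $l$ is $k$ or a stronger rival. Let $A$ be twice the total rise of these groups, over all stronger $j$.

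The terms that remain are indexed by ordered pairs $(j,l)$ of distinct rivals, not both stronger. For such a pair, write twice the rise of $p_l\Phi(z_l^{\epsilon_j})$ on $I_j$ as $u_{jl}+v_{jl}$. Here $u_{jl}$ comes from the set where $z_l^{\epsilon_j}\leq0$, and $v_{jl}$ from the set where $z_l^{\epsilon_j}>0$. For all other pairs set $u_{jl}=v_{jl}=0$. Then
\begin{equation}
V\leq\Big(W(0+)-p_k+A+\sum_{j,l}u_{jl}\Big)+\sum_{j,l}v_{jl}.
\label{eq:split}
\end{equation}

Let $G_0$ be the part of $G$ coming from pairs that contain $k$ or consist of two stronger rivals. We first show that the expression in parentheses is at most $G_0$. If $j$ is weaker, then $\alpha_j>0$, so (\ref{eq:branch}) can increase only if $\beta_{jl}>0$, in which case it is positive. Thus $u_{jl}=0$ for weaker $j$. If $q=0$, the expression therefore equals $1-p_k=G_0$.

\subsection*{The effect of stronger rivals}

Suppose that $q\geq1$, so that $W(0+)=0$. Let $a_l^\epsilon$ be the limit of $\Phi(z_l^\epsilon)$ as $s\downarrow s_0$, and let $m_l^\epsilon$ be its supremum over $s>s_0$. By (\ref{eq:live}), $a_l^++a_l^-\geq1$. By (C), while the stronger rivals on side $\epsilon$ are active, $\Phi(z_l^\epsilon)$ cannot increase again once it has begun to decrease. This has two consequences.

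First, for a weaker rival $l$,
\begin{equation}
\sum_ju_{jl}\leq2p_l\Big(\big[\half-a_l^+\big]_++\big[\half-a_l^-\big]_+\Big)\leq p_l=\mu_{kl},
\label{eq:u}
\end{equation}
because at most one of the two positive parts is nonzero.

Second, for any $l$, the rises of $\Phi(z_l^{\epsilon_j})$ on $I_j$, summed over the stronger $j$, are at most
\[
(m_l^+-a_l^+)+(m_l^--a_l^-)\leq m_l^++m_l^--1\leq\min(m_l^+,m_l^-).
\]
For $l=k$ this is at most one. If $l$ is stronger, then $z_l^{\epsilon_l}<0$ by (\ref{eq:own}), and so $2p_lm_l^{\epsilon_l}\leq p_k$ by (\ref{eq:tail}). It follows that $A\leq(q+2)p_k$.

For $q=1$ we can do better. The only group is then a function $F_j$ that increases from $0$ to $p_k$, so $A\leq2p_k$. Since $q+1\leq\binom{q+1}{2}$ for $q\geq2$, we have for every $q\geq1$
\[
A-p_k\leq\binom{q+1}{2}p_k .
\]
Each of the $\binom{q+1}{2}$ pairs formed from $k$ and the stronger rivals has $\mu_{ij}\geq p_k$, and none of these pairs was used in (\ref{eq:u}). The expression in parentheses in (\ref{eq:split}) is therefore at most $G_0$.

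\subsection*{The remaining pairs}

The function (\ref{eq:branch}) and its derivative are both positive exactly when $\beta_{jl}s^2>|\alpha_j|$. This condition defines a subinterval of $I_j$. The rise of $\Phi(z_l^{\epsilon_j})$ on that subinterval is at most the supremum of $\Phi(-z_l^{\epsilon_j})$ over it. By (\ref{eq:tail}), $v_{jl}\leq\mu_{jl}$. Hence the terms $v_{jl}$ in which $l$ is nearer to $k$ than $j$ add up to at most $G-G_0$.

It remains to treat the terms in which $j$ is nearer than $l$. If the two are on the same side, then $\beta_{jl}=\frac12c_j-c_l<0$, and $v_{jl}=0$. This proves (\ref{eq:main}) for an outer candidate.

For an inner candidate, fix a rival $l\neq j_0$, and let $J$ be the set of nearer rivals on the opposite side. We claim that
\begin{equation}
\sum_{j\in J}v_{jl}\leq p_l .
\label{eq:opp}
\end{equation}
Assume that $J$ is nonempty, and define for all $s>0$
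\[
z(s)=\min_{j\in J}r_j(s)+c_ls, \qquad \alpha_*=\min_{j\in J}\alpha_j, \qquad \zeta(s)=z(s)-\frac{\alpha_*}{s}.
\]
For $j\in J$ we have $z=z_l^{\epsilon_j}$ on $I_j$, and these intervals have disjoint interiors. It is thus enough to show that the rise of $\Phi([z]_+)$ on $(0,\infty)$ is at most $\frac12$.

Suppose that $j$ attains the minimum defining $z(s)$. Compare it with the rival attaining $\alpha_*$, whose distance is at most $c_l$. This gives $0\leq\alpha_j-\alpha_*\leq\frac12c_ls^2$. Therefore $\zeta>0$, and away from the finitely many changeovers,
\[
\zeta'=-\frac{\alpha_j-\alpha_*}{s^2}+\half c_j+c_l>0 .
\]
If $\alpha_*<0$, then $z=\zeta+\alpha_*/s$ is increasing, and the rise of $\Phi([z]_+)$ is at most $\frac12$. If $\alpha_*>0$, then $z>\zeta>0$ and $z'<\zeta'$, so
\[
\int_0^\infty\phi(z)\,[z']_+\,\rd s\leq\int_0^\infty\phi(\zeta)\,\zeta'\,\rd s\leq\half .
\]
This proves (\ref{eq:opp}). Summing over the rivals $l\neq j_0$ completes the proof of (\ref{eq:main}).

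\subsection*{The exact maximum}

Let $D=\sum_{i<j}|p_i-p_j|$, which measures how uneven the poll is. From $2\mu_{ij}=p_i+p_j-|p_i-p_j|$ we get $G=\frac12(N-1-D)$. Furthermore,
\[
\frac2N-p_k-p_{j_0}=\frac1N\sum_{l\neq k,j_0}\big((p_l-p_k)+(p_l-p_{j_0})\big)\leq\frac DN .
\]
Inserting these in (\ref{eq:main}), and recalling (\ref{eq:low1}) and (\ref{eq:low2}), we reach our main result.

\begin{theorem}
In every race with $N$ candidates, the swing of an outer candidate satisfies
\[
V\leq\frac{N-1}{2}-\frac D2 ,
\]
and the swing of an inner candidate satisfies
\[
V\leq\frac{N+1}{2}-\frac2N-\Big(\frac12-\frac1N\Big)D .
\]
For each $N\geq2$ and each $k$, the supremum of $V$ over all positions and polls is $(N-1)/2$ if $k\in\{1,N\}$, and $(N+1)/2-2/N$ otherwise. It is approached by races in which $k$ leads the poll.
\end{theorem}

For three candidates the two values are $1$ and $4/3$, compared with $1/2$ for two candidates.

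\section*{Equally spaced political spectrum}

The distances in (\ref{eq:constr}) are of very different sizes. What survives if the positions are consecutive integers? The answer involves the constant
\begin{equation}
\kappa=\sup_{\rho>0,\ h>0}\frac{\Phi(\rho\cosh h)-\Phi(\rho)}{h}.
\label{eq:kappa}
\end{equation}
It is finite, since $z\phi(z)\leq\phi(1)$ bounds the numerator by $\phi(1)\log\cosh h\leq\phi(1)h$. Numerically $\kappa\approx0.14$, with $\rho\approx0.4$ and $h\approx2.2$, although we make no use of these figures. Let $d$ be the number of occupied sides, so that $d=1$ for an outer candidate and $d=2$ for an inner one.

\subsection*{Upper bound}

As before we may assume that all $\alpha_j\neq0$. Fix $l$ and an occupied side $\epsilon$, and write $z=z_l^\epsilon$. On $(0,\infty)$ this function is the minimum of the branches $\alpha/s+\beta s$ in (\ref{eq:branch}). Each $\beta$ is an integer multiple of $\frac12$, and $\beta\leq N$.

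By (C), the initial interval on which $\alpha<0$ contributes at most $2$ to the variation of $\Phi(z)$. We divide the remaining interval, on which $\alpha>0$, into three parts.

For $s\leq1/N$ we have $z'\leq N$, so the rise of $\Phi(z)$ is less than one. For $s\geq2$, wherever $z'>0$ we have $\beta\geq\frac12$. Then $z\geq s/2\geq1$ and $z'\leq z/s$. Since $z\phi(z)$ decreases for $z\geq1$, it follows that $\phi(z)z'\leq\frac12\phi(s/2)$, and the rise is again less than one. On each of these two parts the variation of $\Phi(z)$ is therefore at most $3$.

The third part lies in $[1/N,2]$. Each branch has at most one critical point, so $z$ has finitely many turning points, and these cut the part into monotonic stretches. Every stretch other than the first and the last has a local minimum $s_*$ of $z$ as an endpoint. A branch active at $s_*$ lies above $z$ and touches it there, so it too has a local minimum at $s_*$. This forces $\beta>0$ and $s_*^2=\alpha/\beta$. With $\rho=z(s_*)>0$ we obtain
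\[
z(s)\leq\frac\alpha s+\beta s=\rho\cosh\Big(\log\frac{s}{s_*}\Big).
\]
If the stretch has length $h$ in the variable $\log s$, the variation of $\Phi(z)$ along it is at most $\Phi(\rho\cosh h)-\Phi(\rho)\leq\kappa h$. The third part thus contributes at most $\kappa\log(2N)+2$.

Taking the positive part in (\ref{eq:W}) cannot increase the variation. Adding the contributions and averaging over $l$, we find
\begin{equation}
V\leq d\,\big(\kappa\log(2N)+10\big).
\label{eq:logup}
\end{equation}

\subsection*{A family of polls}

For the converse, we let a few distant rivals set the edges of the winning region, while near neighbours of $k$ hold most of the support. Take an integer $M\geq1$, distinct integers $\gamma_1,\ldots,\gamma_n>M$, and numbers $\rho_1,\ldots,\rho_n>0$, where $n\geq1$. Suppose that each occupied side contains at least $\max_i\gamma_i$ rivals. Define the poll by
\begin{equation}
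\frac{p_j}{p_k}=\begin{cases} 1/2 & {\rm if}~c_j\leq M,\\ \exp(-\rho_i^2/2) & {\rm if}~c_j=\gamma_i,\\ N^{-2} & \text{for all other rivals.}\end{cases}
\label{eq:poll}
\end{equation}
Candidate $k$ is then the strict leader. By (\ref{eq:r}), the minimum of $r_j$ over the rivals of the second kind on an occupied side is
\[
R(s)=\min_i\ \rho_i\cosh\Big(\log\frac{\gamma_is}{\rho_i}\Big).
\]
We claim that for all $s>0$,
\begin{equation}
\big|W(s)-1+d\,\Phi(-R(s))\big|\leq2Ms+\frac{4n}{M}.
\label{eq:approx}
\end{equation}

A rival of the first kind has $r_j\geq(\log2)/(Ms)$, so that $\Phi(-r_j)\leq\phi(0)/r_j\leq0.6Ms$. A rival of the third kind has $r_j\geq2\sqrt{\log N}$, so that $\Phi(-r_j)\leq1/(2N^2)\leq1/(2M)$. If $|x_l|\leq M$, then replacing $r^\epsilon$ by $z_l^\epsilon$ changes $\Phi$ by at most $0.4Ms$. For such $l$ and each occupied side, we therefore have
\[
\big|\Phi(-z_l^\epsilon)-\Phi(-R)\big|\leq Ms+\frac1{2M}.
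\]
Thus the corresponding bracket in (\ref{eq:W}) is within $2Ms+1/M$ of $1-d\,\Phi(-R)$, a number in $[0,1]$. The candidates with $|x_l|>M$ have total support at most
\[
\frac{dn+1/N}{dM/2}\leq\frac{2n+1}{M}.
\]
Adding the two errors gives (\ref{eq:approx}).

\subsection*{Lower bound}

Fix $\rho,h>0$, let $k$ be $1$ or $\lceil N/2\rceil$, and let $N\to\infty$. In (\ref{eq:poll}) take $M=\lceil(\log N)^2\rceil$ and all $\rho_i=\rho$. Take $\gamma_i=\lceil M^2\re^{2hi}\rceil$ for those $i\geq1$ with $M^2\re^{2hi}\leq N/3$. These integers are distinct for large $N$, and their number is $n\sim(\log N)/(2h)$.

At $s=\rho/\gamma_i$ we have $R=\rho$. At the intermediate points $s=\rho/\sqrt{\gamma_i\gamma_{i+1}}$ we have $R=\rho\cosh h+o(1)$, uniformly in $i$. At all these points the error in (\ref{eq:approx}) is at most $(2\rho+4n)/M$, which tends to zero. Hence
\[
V\geq2(n-1)\,d\,\big(\Phi(\rho\cosh h)-\Phi(\rho)-o(1)\big).
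\]
Since $\rho$ and $h$ were arbitrary, this matches (\ref{eq:logup}), and we have proved the following.

\begin{theorem}
For $N$ equally spaced candidates, the supremum of the swing over all polls and all candidates is $(2\kappa+o(1))\log N$ as $N\to\infty$. For an outer candidate it is $(\kappa+o(1))\log N$.
\end{theorem}

\section*{Prescribing the winning probability}

By letting the $\rho_i$ vary, we can make the winning probability follow a given continuous function $f:[0,1]\to[0,1]$. After an arbitrarily small uniform change, we may assume that $0<f<1$. Then $g=\Phi^{-1}\big(\frac12(1+f)\big)$ is continuous and positive, and $f=1-2\Phi(-g)$. Let $\omega$ be the modulus of continuity of $g$, and choose $H>0$ with $(\min g)\cosh H\geq\max g$.

For a positive integer $L$, put $n=L^2$, $\theta_i=i/n$ and $\rho_i=g(\theta_i)$, and define
\[
Q(\theta)=\min_{1\leq i\leq n}\rho_i\cosh\big(L(\theta-\theta_i)\big) \qquad (0\leq\theta\leq1).
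\]
The nearest grid point gives $Q(\theta)\leq\big(g(\theta)+\omega(L^{-2})\big)\cosh(1/L)$. In the other direction, the terms with $|\theta-\theta_i|\leq H/L$ are at least $g(\theta)-\omega(H/L)$, and the other terms are at least $\max g$. Therefore $Q\to g$ uniformly as $L\to\infty$. Fix $L$ so that $Q$ is as close to $g$ as we wish. Then perturb the $\rho_i$ slightly, if necessary, to make the numbers $\rho_i\re^{-L\theta_i}$ distinct.

Now let $\gamma_i=\lceil M^2\rho_i\re^{-L\theta_i}\rceil$. For large $M$ these integers are distinct and exceed $M$. Take $N=2\max_i\gamma_i+1$, let $k$ be the middle candidate, and use the poll (\ref{eq:poll}). At $s=M^{-2}\re^{L\theta}$ we have $R(s)\to Q(\theta)$ as $M\to\infty$, uniformly in $\theta$. The error in (\ref{eq:approx}) is at most $(2\re^L+4L^2)/M$, which also tends to zero. This gives our last result.

\begin{theorem}
For every continuous $f:[0,1]\to[0,1]$ and every $\eta>0$, there are a race with finitely many equally spaced candidates and a strict poll leader, and constants $s_1,L>0$, such that the leader's winning probability satisfies
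\[
\big|W(s_1\re^{L\theta})-f(\theta)\big|<\eta \qquad (0\leq\theta\leq1).
\]
\end{theorem}

In a large enough field, then, a steady increase in the flow rate can take a candidate from near-certain victory to near-certain defeat and back, any prescribed number of times. Theorem~1 shows that the size of the field must grow at least linearly in that number. With equal spacing, (\ref{eq:logup}) shows that it must grow at least exponentially.

\section*{Calibration from betting odds}

One method of calibration proposed in \cite{BY} is to infer $\sigma$ from betting odds, by analogy with implied volatility. The swing measures how ambiguous this is. For a given poll, spectrum and election date, let $\nu(w)$ be the number of rates at which candidate $k$ wins with probability $w$. Banach's indicatrix theorem \cite{Banach} states that the total variation of a continuous function equals the integral, over all levels, of the number of points at which the level is attained. Thus
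\[
V=\int_0^1\nu(w)\,\rd w .
\]
Theorem~1 therefore gives the exact supremum of the mean number of implied rates, for a quoted probability uniform on $[0,1]$. That supremum grows like $N/2$.

Quoting the odds of all the candidates need not remove the ambiguity. Consider the race in the introduction, with positions $(1,2,3)$ and poll $(0.33,0.34,0.33)$. For the centre candidate, $W(0+)=1$ and $W(\infty)=0.34$. At $s=\frac14$ we have $r^\pm=4\log(34/33)+\frac18<\frac14$, so that $W(\frac14)<\frac12\phi(0)<0.2$. Hence $W=0.3$ at one value of $s$ below $\frac14$ and at another above it. By symmetry, both values give the same complete set of odds $(0.35,0.30,0.35)$.

\section*{Discussion}

The failure of monotonicity found in \cite{BY} can grow linearly with the number of candidates, and we have determined its exact maximum. By Theorem~1, a race can come close to that maximum only if the poll is nearly even. By Theorem~2, a large field must also be unevenly spaced. The extremal races mark the limits of the model, and we do not suggest that they are typical of real elections. They do show that a campaign which adjusts the flow rate in small steps can be led to any one of many local optima. Since only $\sigma\sqrt T$ matters, the same applies to an incumbent who chooses the election date while the flow rate is fixed.

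Our bounds control the combined size of the oscillations, so there are at most $V/\eta$ disjoint ranges of rates over which the winning probability changes by $\eta$ or more. They do not determine the largest number of turning points when arbitrarily small oscillations are counted. We have also confined ourselves to a one-dimensional spectrum and to deterministic flow rates. The estimate (\ref{eq:tail}) uses the fact that the winning region is an interval, and it would be interesting to know what replaces Theorem~1 when the candidates differ on several issues.

\begin{thebibliography}{}

\bibitem{BM}
Brody,~D.~C. \& Meier,~D.~M. (2022)
Mathematical models for fake news. In {\em Financial Informatics} (Singapore: World Scientific), 405-423. arXiv:1809.00964.

\bibitem{B19}
Brody,~D.~C. (2019)
Modelling election dynamics and the impact of disinformation.
{\em Information Geometry} \textbf{2}, 209-230.

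\bibitem{BY}
Brody,~D.~C. \& Yuasa,~T. (2023)
Three-candidate election strategy.
{\em Royal Society Open Science} \textbf{10}, 230584. arXiv:2305.00693.

\bibitem{B25}
Brody,~D.~C. (2025)
Mathematical politics. arXiv:2505.11540.

\bibitem{B26}
Brody,~D.~C. (2026)
A game of information. arXiv:2606.15936.

\bibitem{LKG}
Loyka,~S., Kostina,~V. \& Gagnon,~F. (2009)
Error rates of the maximum-likelihood detector for arbitrary constellations: Convex/concave behavior and applications. arXiv:0911.3921.

\bibitem{AAB}
Alvarado,~A., Agrell,~E. \& Br\"annstr\"om,~F. (2016)
Asymptotic comparison of ML and MAP detectors for multidimensional constellations. arXiv:1607.01818.

\bibitem{Liu}
Liu,~Y. (2026)
When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592.

\bibitem{Banach}
Banach,~S. (1925)
Sur les lignes rectifiables et les surfaces dont l'aire est finie.
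{\em Fundamenta Mathematicae} \textbf{7}, 225-236.

\end{thebibliography}
\end{document}
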